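# Ribbons and Corners: When Orthogonal Mechanisms Identify Two Independent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent mechanism analysis (IMA) restricts nonlinear ICA to mixing functions whose Jacobians have orthogonal columns. The restriction excludes the standard spurious solutions, and it has been conjectured to identify typical models. We show that for two sources the answer depends on the boundary of the latent space. If the mixing function need only be a diffeomorphism from the open latent square onto its image, then **no** model is identifiable: every smooth positive density on a planar domain has infinitely many inequivalent exact IMA solutions. These solutions can be taken real analytic when the density is. Consequently, no conformal model is identifiable within IMA in any dimension. If mixing functions are analytic up to the boundary, then an open dense set of two-source models is globally identifiable, in every ambient dimension. It suffices that one explicit derivative is nonzero at one corner, and an example shows that this hypothesis cannot be dropped.

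## 1 Introduction

Independence does not determine the sources of a nonlinear mixture. The Darmois construction turns any smooth positive density into independent components, and measure-preserving maps turn one such solution into many (Hyvärinen and Pajunen, 1999). Recovery from a single distribution therefore needs further assumptions.

Independent mechanism analysis assumes that the sources move the observation in orthogonal directions (Gresele et al., 2021). This function class is nonparametric, and it has been used to explain why variational autoencoders disentangle (Reizinger et al., 2022). It also rules out the standard counterexamples, which leaves the main question:

> *Does a distribution determine its orthogonal mechanisms?*

Buchholz et al. (2022) proved identifiability within the smaller class of conformal maps, and a local rigidity theorem for the full class. They also found an exception: polar coordinates represent a rotation-invariant law in many ways. They set it aside because the law is very special and because the coordinates do not extend invertibly to the closed latent cube. They conjectured that typical IMA models are identifiable, leaving the precise formulation open. Ghosh et al. (2023) extended IMA to observations on a manifold and again recorded identifiability as open.

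Two sources form the critical case. With $d$ sources, orthogonality and a prescribed density impose $\binom d2+1$ equations on $d$ unknown functions. For $d\ge2$, these counts agree only at $d=2$.

**Contributions.** We decide the two-source conjecture on the open square and, for analytic maps, on the closed square.

- On the open square it fails for every model. Every smooth positive planar density has infinitely many exact IMA solutions (Theorem 1), so the failure requires no symmetry of the law.
- On the closed square it holds. One inequality at a corner gives global identifiability, and this inequality is open and dense (Theorem 2 and Proposition 1).
- Regularity at the boundary does not suffice without a further hypothesis (Proposition 2). We also give an explicit corner criterion for three or more sources (Proposition 3).

## 2 Preliminaries

An observation is $f(s)\in\mathbb R^p$, where $s$ has $d\le p$ independent coordinates. Sources with smooth positive densities on intervals can be made uniform by their distribution functions. This only rescales the Jacobian columns, so we take $s$ uniform on $(0,1)^d$. Smooth means $C^\infty$, and analytic means real analytic.

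**Definition 1 (IMA model).** A *model* is a smooth embedding $f:(0,1)^d\to\mathbb R^p$ such that $Df^\top Df$ is diagonal. Its *law* is the distribution of $f(s)$, and we write $H_i=\|\partial_if\|$. A model is *closed* if it extends to an analytic embedding of a neighborhood of $[0,1]^d$.

Closed models describe bounded sources whose densities and mixing function stay analytic and nondegenerate at the endpoints. General models include Gaussian sources and polar coordinates.

**Definition 2 (Identifiability).** Two models are *equivalent* if they differ by a permutation of the sources and reflections $s_i\mapsto1-s_i$. A model is *identifiable* in a class if every model in that class with the same law is equivalent to it.

This notion is global. The local theorem of Buchholz et al. (2022, Theorem 4) concerns competitors reached by an analytic deformation that is prescribed near the boundary. Our competitors need not be close to the true model or connected to it by a deformation.

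## 3 Identifiability from the boundary

Section 3.1 constructs spurious solutions for every density. Section 3.2 shows how a corner removes them. Section 3.3 examines the corner hypothesis and treats more sources.

### 3.1 From one curve to every distribution

Identify $\mathbb R^2$ with $\mathbb C$. A map $g(u,v)$ has orthogonal columns and satisfies $\rho(g)\det Dg=1$ exactly when

$$
g_v=\frac{i}{\rho(g)\,\overline{g_u}}. \tag{1}
$$

**Why a curve is enough.** Equation (1) is hyperbolic, with $v$ as time. Its solution is determined by the curve $g(u,0)$ and occupies a ribbon around that curve. A fast parametrization makes the ribbon thin, and then the solution exists for the whole range of $v$. We steer a single ribbon through the domain, adjusting its width, until it has collected all the probability.

**Theorem 1 (Every planar density has exact IMA solutions).** *Let $\Omega\subseteq\mathbb R^2$ be open and connected, and let $\rho$ be a smooth positive probability density on $\Omega$. There is a model $g:(0,1)^2\to\Omega$ whose law has density $\rho$. If $\rho$ is analytic, $g$ can be chosen analytic.*

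*Moreover, $g$ can be chosen so that its image contains any given $x_0\in\Omega$, and so that the direction of its first Jacobian column at $x_0$ is arbitrarily close to any given direction.*

The image of $g$ is open and has probability one. As with polar coordinates, it may omit a null subset of $\Omega$.

**Corollary 1 (Non-identifiability).**

1. *No two-source model is identifiable among all models, for any $p\ge2$.*
2. *For any $d\ge2$, no model obtained by applying a conformal map to coordinatewise functions of the sources is identifiable among all models.*

*Both statements also hold within the class of analytic models.*

> **Insight.** For two sources, exact likelihood together with exact orthogonality has infinitely many inequivalent optima. Analyticity inside the latent square does not remove them.

### 3.2 Corners and twist

Define the *twist* of a two-source model by

$$
\tau_f=\partial_1\partial_2\log\frac{H_1}{H_2}.
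$$

It vanishes identically exactly when $f$ becomes conformal after a coordinatewise reparametrization. Such reparametrizations multiply $\tau_f$ by a nonzero factor. The following hypothesis therefore concerns the mixing function and the source ranges, and not the shapes of the source densities.

**Assumption 1 (Twisted corner).** $\tau_f\ne0$ at one or more corners of $[0,1]^2$.

**Theorem 2 (Global identifiability).** *For every $p\ge2$, a closed two-source model satisfying Assumption 1 is identifiable among closed models.*

**Why the corner sees the ambiguity.** The leading Taylor term of the discrepancy between two models solves a wave equation and vanishes on the two sides meeting at the corner. Nonzero solutions exist in every even degree. Two degrees later, each meets a compatibility condition whose coefficient is a nonzero multiple of the twist.

**Proposition 1 (Typical models have a twisted corner).** *For every $p\ge2$, Assumption 1 is open in the $C^3$ topology and dense in the $C^\infty$ topology on closed two-source models.*

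> **Insight.** A typical closed model has infinitely many competitors that are analytic on the open square, and none that extends to an analytic embedding of the closed square.

### 3.3 The exceptional case and more sources

**Proposition 2 (The corner hypothesis cannot be dropped).** *There are inequivalent closed models $f,g:[0,1]^2\to\mathbb R^2$ with the same image and the same law.*

With more sources, the faces of the support carry information of their own. By Dupin's theorem, their principal directions must be coordinate directions.

**Proposition 3 (Three or more sources).** *Let $f$ be a closed model with $3\le d\le p$. Suppose that at some corner, for every $i\ne j$, there is $k\notin\{i,j\}$ with $\partial_k\log(H_i/H_j)\ne0$. Then $f$ is identifiable among closed models.*

For two sources the faces are curves, and Dupin's theorem gives no information. Theorem 2 has to use the density.

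## 4 Discussion

For two analytic sources of variation, orthogonality identifies no model on the open square and typical models on the closed square. The positive result is an exact statement about laws, and it is not stable in total variation. Indeed, restricting an analytic spurious solution to a large closed subrectangle gives a closed model whose law is arbitrarily close to the true one.

We do not decide two intermediate formulations: maps that are smooth but not analytic on the closed square, and competitors on the open square that must have exactly the same image as the true model.

## A Proofs

### A.1 Ribbons

Write $\mu$ for the measure with density $\rho$. We use three classical results.

- **Symmetric hyperbolic systems** (Kato, 1975; Majda, 1984, Chapter 2). A smooth quasilinear symmetric hyperbolic system on the line is locally well posed in $H^3$. The solution continues while its $H^3$ norm is bounded and its values stay in a compact subset of the domain of the coefficients. Higher regularity persists.
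- **Propagation of analyticity** (Alinhac and Métivier, 1984). A smooth solution of an analytic, strictly hyperbolic first-order system with analytic Cauchy data is analytic in the interior of its domain of determinacy.
- **Janiszewski's theorem** (Pommerenke, 1992, Section 1.1). Suppose two closed subsets of the sphere have connected or empty intersection. If neither separates two given points, then their union does not separate them.

**Lemma 1 (Local solvability).** *The following holds for every sufficiently small $\eta>0$. Let $\gamma$ and $\rho$ be smooth, with*

$$
\|\gamma-\mathrm{id}\|_{C^5([-20,20])}<\eta,\qquad \|\rho-1\|_{C^5(\{|z|\le40\})}<\eta. \tag{2}
$$

*Then (1) has a smooth solution $G(t,v)$ on $[-10,10]\times[-1,1]$ with $G(t,0)=\gamma(t)$ and*

$$
|G-t-iv|\le0.01,\qquad \|DG-I\|\le0.01 .
$$

*It depends continuously on $\gamma$, from $C^5$ to $C^1$. It is analytic in the interior if $\gamma$ and $\rho$ are analytic. On $\{|t|\le2(1-|v|)\}$ it is the only smooth solution with these data, $|G|\le40$ and $|G_t-1|\le0.1$.*

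*Proof.* Put $F(z,q)=i/(\rho(z)\bar q)$. The real differential $\partial_qF$ is the map $\xi\mapsto-i\bar\xi/(\rho\bar q^{\,2})$. This is a symmetric matrix with eigenvalues $\pm1/(\rho|q|^2)$. Hence (1) is strictly hyperbolic, with speeds less than $2$ when $|q-1|\le0.1$.

*Step 1: existence.* Cut off $\gamma-\mathrm{id}$ outside $[-15,15]$ and $\rho-1$ outside $\{|z|\le30\}$. Consider

$$
Y_v=F-i,\qquad P_v=(\partial_qF)P_t+(\partial_zF)(1+P),
$$

with $F$ evaluated at $(t+iv+Y,\,1+P)$ and data $Y=\gamma-\mathrm{id}$, $P=\gamma'-1$. This system is symmetric hyperbolic. While $N=\|(Y,P)\|_{H^3}$ is below a small constant, the energy estimate gives $|N'|\le C(N+\eta)$.

For small $\eta$, the solution therefore exists for $|v|\le1$, with $N\le C'\eta$. The difference $Y_t-P$ solves a homogeneous linear ordinary differential equation in $v$ with zero data, so it vanishes. Thus $G=t+iv+Y$ solves (1) with the stated bounds. By finite propagation speed, the cutoffs do not affect the stated rectangle.

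*Step 2: uniqueness and regularity.* The difference $Z$ of two solutions satisfies $Z_v=AZ_t+BZ$, with $A$ symmetric and $\|A\|<2$. The $L^2$ energy estimate gives uniqueness on the stated set. Interpolating that estimate with the bounds of Step 1 gives continuous dependence. Analyticity follows from the theorem quoted above. ∎

**Flat curves.** Fix a small $\eta$. For a regular curve $\gamma$ in $\Omega$, set

$$
w(u)=\frac1{\rho(\gamma(u))|\gamma'(u)|},\qquad \lambda(u)=\frac{w(u)}{|\gamma'(u)|}.
$$

With $\lambda=\lambda(u)$, define the rescaled data

$$
\gamma^u(t)=\frac{\gamma(u+\lambda t)-\gamma(u)}{\lambda\gamma'(u)},\qquad
\rho^u(z)=\frac{\rho(\gamma(u)+\lambda\gamma'(u)z)}{\rho(\gamma(u))}.
$$

Call $\gamma$ *flat at $u$* if these functions are defined on neighborhoods of the sets in (2) and satisfy (2). Flatness on a compact interval is an open condition on $\gamma$ in $C^5$.

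We often specify $\gamma$ by its arc-length parametrization $c(s)$ and its half-width $w(s)$, using

$$
du=\rho(c(s))\,w(s)\,ds. \tag{3}
$$

This gives a test for flatness at $s_0$. Measure lengths in units of $w(s_0)$ and density in units of $\rho(c(s_0))$. It suffices that, within $50$ units, $c$ is close in $C^6$ to a straight line and $w,\rho$ are close in $C^6$ to $1$. The required closeness is an absolute constant.

**Lemma 2 (Solution along a flat curve).** *If $\gamma$ is flat on an interval $I$, then (1) has a smooth solution $g:I\times[-1,1]\to\Omega$ with $g(u,0)=\gamma(u)$. In the parameter $s$:*

1. *$|g(s,v)-c(s)|\le1.1\,w(s)$;*
2. *if $g(s,v)=g(s',v')$ and $|s-s'|\le5\max\{w(s),w(s')\}$, then $(s,v)=(s',v')$;*
3. *the angle between $g_s(s,v)$ and $c'(s)$ is at most $0.02$.*

*Proof.* Since $\lambda\rho(\gamma)|\gamma'|^2=1$, the rescaling preserves (1). Let $G^u$ be the solution from Lemma 1 for $(\gamma^u,\rho^u)$, and put

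$$
g(u+\lambda t,v)=\gamma(u)+\lambda\gamma'(u)\,G^u(t,v),\qquad |t|\le6 .
$$

We check consistency at $u'=u+\lambda t\in I$. By (2), the values of $\gamma'$, $\rho\circ\gamma$ and $\lambda$ at $u$ and $u'$ have ratios $1+O(\eta)$. So $G^u$, expressed in the chart at $u'$, satisfies the uniqueness conditions of Lemma 1. It therefore agrees with $G^{u'}$ on the segment above $u'$.

The three properties follow from the bounds in Lemma 1. For the second, an arc of length $5w$ corresponds to $|t|\le6$, and a map with $\|DG-I\|<1$ is injective on a rectangle. ∎

If $I=[0,a]$ and $g$ is injective, call its image $K$ a *ribbon*. Since $\rho(g)\det Dg=1$,

$$
\mu(K)=2a. \tag{4}
$$

**Rooms.** For a disc $B$, write $tB$ for the concentric disc with $t$ times the radius. A *room* is an open disc $B$ of radius $r$ such that $2\overline B\subset\Omega$ and

$$
r^k|\nabla^k\log\rho|\le1\quad\text{on }2B,\qquad 1\le k\le6 .
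$$

Every sufficiently small disc near a given point of $\Omega$ is a room.

Fix a sufficiently small absolute constant $\delta\le10^{-3}$. A ribbon *ends in $B$* if the following hold.

- The last part of its central curve is a radius of $B$, traversed toward the center.
- On this radius $w\le\delta r$, with equality on the last quarter.
- The part of the ribbon over the rest of the curve avoids $\frac34\overline B$.

To define flatness at the endpoint, we prolong the data straight ahead for length $r/4$, with half-width $\delta r$.

**Lemma 3 (Reaching the next room).** *Let the ribbon $K$ end in $B$. Let $B_1,\dots,B_N$ be rooms whose closures are disjoint from one another and from $K\cup\overline B$. Then $K$ extends to a ribbon $K'$ that ends in $B_1$, avoids $\overline B_2,\dots,\overline B_N$, and satisfies*

$$
\mu(K')\ge\mu(K)+\frac\delta{50}\,\mu(B_1).
$$

*Proof.* Let $r$ and $r_1$ be the radii of $B$ and $B_1$. Choose coordinates so that the last radius is $c(s)=s$, $-r\le s\le0$.

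*Step 1: the free region is connected.* Fix $v$. By Lemma 2(1) and (3), $|g(s,v)|$ decreases for $-r\le s\le-r/4$, and it is less than $2r/3$ for $-r/4\le s\le0$. Thus each line $v=\text{const}$ of the ribbon meets $\frac23\overline B$ in a final segment. These segments are joined by the end edge, so $K\cap\frac23\overline B$ is connected.

A homeomorphic image of a closed square does not separate the sphere. Repeated use of Janiszewski's theorem, with the complement of $\Omega$ as one of the sets, shows that

$$
W=\Omega\setminus\Big(K\cup\tfrac23\overline B\cup\overline B_1\cup\dots\cup\overline B_N\Big)
$$

is connected.

*Step 2: choose a route and a width.* Continue $c$ by a smooth simple arc $c:[0,\ell]\to\Omega$. It starts straight for a length $r'\in(2r/3,\,0.7r)$, stays in $W$ from the moment it leaves $\frac23\overline B$ until it reaches $\overline B_1$, and ends along a radius of $B_1$. Such an arc exists because $W$ is open and connected.

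Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. For small $\varepsilon>0$, put

$$
w_\varepsilon(s)=\varepsilon+(\delta r-\varepsilon)\chi(s/r)+(\delta r_1-\varepsilon)\chi\big((\ell-s)/r_1\big).
$$

The new data agree with the old prolongation on $[0,r/4]$, so the old ribbon is unchanged.

On $[0,0.6r]$ and $[\ell-0.6r_1,\ell]$ the curve is straight. There the quantities $w^{k-1}|w^{(k)}|$ and $w^k|\nabla^k\log\rho|$ are $O(\delta)$, uniformly in $\varepsilon$. The choice of $\delta$ gives flatness. Near the remaining parameters $w=\varepsilon$ and the arc is fixed and compact, so flatness holds for small $\varepsilon$.

*Step 3: the new part does not cross the old part.* Let $D(s)$ be the closed disc with center $c(s)$ and radius $2w_0(s)$, where $w_0$ is the profile at $\varepsilon=0$. The ribbon over $s$ lies within $2\varepsilon$ of $D(s)$.

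The compact set $\bigcup_{r'\le s\le\ell}D(s)$ avoids $K$. Hence so does this part of the ribbon, for small $\varepsilon$.

For $0<s\le r'$, the ribbon lies in $\frac34B$. It could therefore meet $K$ only over a parameter $s'\in[-r,0]$. Both parameters lie on one straight segment, so Lemma 2(1) would give $|s-s'|\le2.2\max\{w(s),w(s')\}$. Lemma 2(2) excludes this.

*Step 4: the new part does not cross itself.* Suppose it does for a sequence $\varepsilon\to0$, at parameters $s_\varepsilon\to s$ and $s'_\varepsilon\to s'$. Then $D(s)$ meets $D(s')$.

Every such disc of positive radius lies in $\frac23B$ or $\frac23B_1$, and the new arc meets each of these sets in one straight segment. So either $s=s'$, or both parameters lie on the same one of these segments. In both cases, for small $\varepsilon$,

$$
|s_\varepsilon-s'_\varepsilon|\le2|c(s_\varepsilon)-c(s'_\varepsilon)|\le4.4\max\{w(s_\varepsilon),w(s'_\varepsilon)\}.
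$$

This contradicts Lemma 2(2).

*Step 5: clearance and mass.* For small $\varepsilon$, compactness shows that $K'$ avoids $\overline B_2,\dots,\overline B_N$, and that its part before the last radius avoids $\frac34\overline B_1$. On $B_1$ the density varies by a factor of at most $e^2$. By (3) and (4), the last quarter of the radius adds mass at least

$$
\tfrac12\delta r_1^2\inf_{B_1}\rho\ \ge\ \frac{\delta}{2\pi e^2}\,\mu(B_1)\ \ge\ \frac\delta{50}\,\mu(B_1). \qquad ∎
$$

### A.2 Exact solutions for every density

**Proof of Theorem 1.**

*Step 1: start.* Choose a room with a radius that has midpoint $x_0$ and the prescribed direction. Give this radius, prolonged at both ends, the constant half-width $\delta r$. Lemma 2 gives a ribbon $K_0$, which is injective by the straight-segment argument above.

*Step 2: exhaust the mass.* Suppose $K_n$ ends in a room $B$ with $\mu(B)\le2^{-n}$, and put $m_n=1-\mu(K_n)$. By Vitali's covering theorem, the open set $\Omega\setminus(K_n\cup\overline B)$ contains finitely many rooms, with disjoint closures inside it, that carry at least half of its mass. We may require each to have mass at most $2^{-n-1}$.

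Visit these rooms in turn by Lemma 3, and call the result $K_{n+1}$. Then $m_{n+1}\le m_n$ and

$$
m_{n+1}\le m_n-\frac\delta{100}\,(m_n-2^{-n}).
$$

Hence $m_n\to0$. By (4), the parameter lengths $a_n$ of the ribbons increase to $\frac12$.

We obtain a smooth injective solution of (1) on $(0,\frac12)\times(-1,1)$. It pushes Lebesgue measure to the restriction of $\mu$ to its image, and that image has mass one. Rescaling the two coordinates gives the required model.

*Step 3: make the Cauchy data analytic.* Now let $\rho$ be analytic. After each round of Step 2 we insert a small correction, following the approximation method of Whitney (1934).

The inductive claim is that the curve of $K_n$, for $n\ge1$, agrees up to parameter $a_{n-1}$ with an entire function $E_n$. Let $\gamma$ be the uncorrected curve of $K_{n+1}$. Extend $R=\gamma-E_n$ to a smooth compactly supported function on $\mathbb R$ that vanishes on $(-\infty,a_{n-1}]$. For $n=0$, take $E_0=0$ and any smooth compactly supported extension. The Gaussian convolution

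$$
R_t(z)=(\pi t)^{-1/2}\int R(y)\,e^{-(z-y)^2/t}\,dy
$$

is entire and tends to $R$ in $C^5(\mathbb R)$ as $t\to0$. For $n\ge1$ it also tends to zero uniformly on

$$
Z_n=\{z:\operatorname{Re}z\ge-n,\ \ |\operatorname{Im}z|\le a_{n-1}-\operatorname{Re}z-1/n\}.
$$

Let $\zeta$ be a smooth cutoff that equals $1$ up to $a_n$ and vanishes from a point before the last radius onward. Replace $\gamma$ by $\gamma+\zeta(R_t-R)$, and set $E_{n+1}=E_n+R_t$.

For small $t$, the corrected curve still defines a ribbon ending in the same room. This follows from openness of flatness, continuous dependence in Lemma 1, and openness of embeddings of a compact rectangle. The mass is unchanged by (4). The rooms of the next round are chosen after the correction.

Choose the successive values of $t$ so that $|R_t|\le2^{-n}$ on $Z_n$. Also make the corrections summable in $C^5$, with tails small enough to preserve flatness on every interval already built. The sets $Z_n$ increase, and their interiors cover $(-\infty,\frac12)$. The limiting curve is therefore analytic and flat.

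*Step 4: pass to the limit.* By Lemmas 1 and 2, the solution $g$ for the limiting curve is analytic on $(0,\frac12)\times(-1,1)$. It is the locally $C^1$ limit of the injective solutions $g_n$.

Suppose $g(q)=g(q')$ with $q\ne q'$. Since $g$ is a local diffeomorphism, the $g_n$-images of two disjoint neighborhoods of $q$ and $q'$ both contain this point for large $n$. This is impossible, so $g$ is injective. The mass argument of Step 2 applies.

Finally, sufficiently small corrections keep $x_0$ in the image and change the column direction there by as little as we wish. ∎

**Proof of Corollary 1.** Equivalent models have the same unordered set of column lines at each point of their image.

For part 1, uniformization gives a conformal diffeomorphism $\phi$ from a planar domain $\Omega$ onto $f((0,1)^2)$. It is analytic if $f$ is. Apply Theorem 1 to the law of $\phi^{-1}\circ f$, choosing a direction at $x_0$ away from both column lines of that map. Then $\phi\circ g$ is an inequivalent model with the same law as $f$.

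For part 2, apply part 1 to the first two coordinatewise functions and leave the others unchanged. The product map has orthogonal columns, and composition with the conformal map preserves this property. ∎

### A.3 Identifiability from a corner

**Proof of Theorem 2.** Let $g$ be a closed model with the same law as $f$.

*Step 1: reduce to a map of the square.* The laws have the same support, so $h=g^{-1}\circ f$ is a homeomorphism of $[0,1]^2$. Local analytic left inverses of $f$ and $g$ show that $h$ and $h^{-1}$ are analytic up to the boundary. Thus $h$ preserves area and maps corners to corners and sides to sides.

After applying symmetries of the square, the twisted corner is the origin, and $h$ preserves both sides through it. Then $Dh(0)=\operatorname{diag}(\lambda,1/\lambda)$ with $\lambda>0$. Denote the sources of $f$ by $(x,y)$, and set $(u,v)=(h_1/\lambda,\lambda h_2)$.

Since $f=g\circ h$, the matrix $Dh\,(Df^\top Df)^{-1}Dh^\top$ is diagonal. With $a=H_1^2/H_2^2$, we obtain

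$$
u_xv_x+a\,u_yv_y=0,\qquad du\wedge dv=dx\wedge dy. \tag{5}
$$

*Step 2: introduce a generating function.* Near the origin, $(x,v)$ are analytic coordinates and the form $y\,dx+u\,dv$ is closed. Hence $y=S_x$ and $u=S_v$ for an analytic function $S(x,v)$ with $S(0,0)=0$. Because both sides are preserved and the differential of $(u,v)$ at the origin is the identity,

$$
S=xv+\psi,\qquad \psi(x,0)=\psi(0,v)=0,\qquad \psi=O_3 .
$$

Here $O_k$ denotes a series with no terms of degree below $k$. Differentiation gives

$$
v_y=\frac1{S_{xv}},\quad v_x=-\frac{S_{xx}}{S_{xv}},\quad u_y=\frac{S_{vv}}{S_{xv}},\quad u_x=\frac{S_{xv}^2-S_{xx}S_{vv}}{S_{xv}} .
$$

So the first equation of (5) becomes

$$
a(x,S_x)\,S_{vv}=(S_{xv}^2-S_{xx}S_{vv})\,S_{xx}. \tag{6}
$$

*Step 3: isolate the twist.* Put $b=a(0,0)>0$, $\alpha(x)=b/a(x,0)$, $\beta(y)=a(0,y)$ and $\kappa=2\tau_f(0)\ne0$. Then

$$
\alpha(x)\,a(x,y)=\beta(y)\,(1+\kappa xy+O_3).
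$$

The operators $L_1=\alpha(x)\partial_x^2$ and $L_2=\beta(v)\partial_v^2$ commute.

Suppose $\psi\not\equiv0$, and let $P$ be its lowest homogeneous part, of degree $n\ge3$. Multiplying (6) by $\alpha(x)$ gives

$$
(L_1-L_2)\psi=b\kappa\,xv\,P_{vv}-2P_{xv}P_{xx}+O_{n+1}+O_{2n-3}. \tag{7}
$$

*Step 4: find the leading term.* The right side of (7) is $O_{n-1}$, so $P_{xx}=bP_{vv}$. Write

$$
P=\sum_{k=0}^np_k\frac{x^kv^{n-k}}{k!\,(n-k)!}.
$$

Then $p_{k+2}=bp_k$, and the boundary conditions give $p_0=p_n=0$. All coefficients of even index vanish. If $n$ were odd, all those of odd index would vanish as well. Therefore

$$
n=2m\ge4,\qquad p_{2j-1}=b^{j-1}p_1,\qquad p_1\ne0 .
$$

In particular, $P$ is odd in $x$ and odd in $v$. The right side of (7) is now $O_n$, and both remainders are $O_{n+1}$.

*Step 5: apply the compatibility condition.* Define

$$
\Lambda(Q)=\sum_{j=0}^m\big(L_1^{\,j}L_2^{\,m-j}Q\big)(0,0).
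$$

Applied to the left side of (7), the sum telescopes:

$$
\Lambda\big((L_1-L_2)\psi\big)=(L_1^{m+1}\psi)(0,0)-(L_2^{m+1}\psi)(0,0)=0,
$$

because $\psi$ vanishes on both axes.

If $Q=O_n$, only the derivatives of top order contribute, so

$$
\Lambda(Q)=\sum_{j=0}^mb^{m-j}\,\partial_x^{2j}\partial_v^{2(m-j)}Q(0,0).
$$

This is zero for the remainders in (7). It is also zero for $P_{xv}P_{xx}$, which is odd in $x$. For the remaining term,

$$
\Lambda(b\kappa\,xv\,P_{vv})=b\kappa\sum_{j=1}^{m-1}4j(m-j)\,b^{m-j}p_{2j-1}=\tfrac23\,\kappa\,p_1b^m(m^3-m)\ne0 .
$$

This contradicts (7). Hence $\psi\equiv0$.

*Step 6: conclude globally.* We have $h(x,y)=(\lambda x,y/\lambda)$ near the corner, and therefore on the whole square by analyticity. Since $h$ maps the square onto itself, $\lambda=1$. ∎

**Proof of Proposition 1.** The twist depends continuously on the first three derivatives of $f$, which gives openness.

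For density, suppose first that $\tau_f\not\equiv0$. By analyticity there are arbitrarily small $q$ with $\tau_f(q)\ne0$. The translate $f(\cdot+q)$ is then a nearby closed model with a twisted corner.

If $\tau_f\equiv0$, write $f=f_0\circ T$. Here $T$ is a coordinatewise analytic diffeomorphism with $T(0)=0$, and $f_0$ is conformal near $T([0,1]^2)$. Define

$$
c_\varepsilon(x)=\int_0^xe^{i\varepsilon t^2/2}\,dt,\qquad \phi_\varepsilon(x,y)=c_\varepsilon(x)+iy\,c_\varepsilon'(x).
$$

The Jacobian columns of $\phi_\varepsilon$ are $(1-\varepsilon xy)c_\varepsilon'$ and $ic_\varepsilon'$, which are orthogonal. For small $\varepsilon\neq0$, the map $f_0\circ\phi_\varepsilon\circ T$ is a closed model, and it converges to $f$ as $\varepsilon\to0$. Its twist at the origin is $-\varepsilon T_1'(0)T_2'(0)\ne0$. ∎

### A.4 The exceptional case and more sources

**Proof of Proposition 2.** Fix $0<\varepsilon<\pi^{-2}$ and let

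$$
S(x,v)=xv+\varepsilon\sin\pi x\,\sin\pi v,\qquad y=S_x,\qquad u=S_v .
$$

Since $S_{xv}\ge1-\varepsilon\pi^2>0$, the maps $(x,v)\mapsto(x,y)$ and $(x,v)\mapsto(u,v)$ are analytic diffeomorphisms of the plane. Both preserve the unit square and have Jacobian determinant $S_{xv}$. So $h:(x,y)\mapsto(u,v)$ preserves the square and its area.

Here $S_{xx}=S_{vv}$. Equation (6) therefore holds for the positive analytic function $a$ defined by

$$
a(x,y)=S_{xv}^2-S_{xx}^2=\big(1+\varepsilon\pi^2\cos\pi(x+v)\big)\big(1+\varepsilon\pi^2\cos\pi(x-v)\big).
$$

By uniformization there is an analytic embedding $f:\mathbb R^2\to\mathbb R^2$ that is conformal from the metric $a\,dx^2+dy^2$ to the Euclidean metric. It has orthogonal columns and $H_1^2/H_2^2=a$. By (5), $g=f\circ h^{-1}$ also has orthogonal columns.

The restrictions of $f$ and $g$ to the square have the same image and law. They are inequivalent because $u_x$ and $u_y$ are both nonzero throughout the open square. ∎

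**Proof of Proposition 3.** Let $g$ be a closed model with the same law. As before, $h=g^{-1}\circ f$ is an analytic diffeomorphism of the closed cube. We may assume that the given corner is the origin and that $h$ preserves each face through it.

Near the origin, rescale the coordinates so that $H_i(0)=1$. Reparametrize each component of $h$ to have the form $u_i=x_i+X_i$, where $X_i=O_2$ vanishes on the $i$th axis. Orthogonality reads

$$
\sum_kH_k^{-2}\,\partial_ku_i\,\partial_ku_j=0\qquad(i\ne j).
$$

Suppose $X\not\equiv0$, and let $Y$ be its lowest homogeneous part. Then $\partial_jY_i+\partial_iY_j=0$ for $i\ne j$. For distinct $i,j,k$, the expression $\partial_j\partial_kY_i$ is symmetric in $j,k$ and antisymmetric in $i,j$, so it vanishes. Thus $\partial_jY_i$ depends only on $x_i$ and $x_j$.

Given $i\ne j$, choose $k$ as in the hypothesis. In the metric $\sum_lH_l^2dx_l^2$, the face $x_k=0$ has a diagonal shape operator with eigenvalues $-H_k^{-1}\partial_k\log H_l$. The same formula in the orthogonal coordinates $u$ shows that $\nabla u_i$ is an eigenvector.

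Near the corner, the $i$th component of $\nabla u_i$ is nonzero and the $i$th and $j$th eigenvalues differ. Hence $\partial_ju_i=0$ on that face. So $\partial_jY_i$ vanishes at $x_k=0$, and therefore everywhere.

Each $Y_i$ now depends only on $x_i$ and vanishes on its axis, which contradicts $Y\ne0$. By analyticity, $h$ is coordinatewise on the whole cube. An increasing coordinatewise map that preserves the uniform law is the identity. ∎

## B Additional discussions

**Restricted mixing functions.** Hyvärinen and Pajunen (1999) and Buchholz et al. (2022) prove identifiability results in which both competing maps are conformal. Corollary 1 shows that these guarantees do not survive when the competitor ranges over all orthogonal maps on the open cube. Simon et al. (2026) propose functional orthogonality as a nonlinear counterpart of linear ICA. Theorem 1 and Proposition 2 limit what any guarantee of that kind can cover. Manring and Huang (2026) combine analytic mixing with kinks of Laplace-like source densities. Theorem 2 likewise combines analyticity with a distinguished feature of the law, here a corner of its support.

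**Orthogonal coordinates.** Area-preserving orthogonal nets and their hyperbolic equations are classical in plane plasticity (Sadowsky, 1941). The new step in Theorem 1 is the global one, which fills an arbitrary distribution with a single chart. The mode $\sin\pi x\sin\pi v$ in Proposition 2 is the familiar resonance of the Dirichlet problem for the wave equation (Bourgin and Duffin, 1939). The functional $\Lambda$ expresses the usual corner compatibility conditions of a hyperbolic boundary problem. Proposition 3 is close to the classical fact that three umbilic-free coordinate surfaces determine a triply orthogonal system; see Bobenko et al. (2003, Theorem 1).
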